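# APPROXIMATION OF NEUMANN CONTROL PROBLEMS ON LIPSCHITZ DOMAINS AND THE OPTIMAL ORDER FOR INSCRIBED POLYGONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate how a solution of a semilinear elliptic Neumann control problem changes when the domain $\Omega\subset\mathbb R^d$ is replaced by a nearby domain $\Omega_h$. The solution is assumed to satisfy the second order sufficient condition, and the control bounds are finite if $d\ge3$. For polygons of side at most $h$ inscribed in a convex planar $C^2$ domain, Casas and Sokolowski obtained the order $h^{5/3}$ in $L^2(\partial\Omega)$. We prove the order $h^2$ under the same hypotheses, and we show by an explicit lower bound that it cannot be improved. The upper bound follows from an estimate for uniformly Lipschitz domains in terms of the distance between the boundaries and a weak distance between their surface measures. This estimate also gives the order $h^2$ for regular interpolating polyhedra of piecewise $C^{1,1}$ Lipschitz domains, convex or not, in any dimension. For convex $\Omega$ and $\Omega_h$ it bounds the error by a constant times their Hausdorff distance, with no smoothness assumption.

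**Key words.** Neumann control, domain approximation, Lipschitz domains, convex domains, error estimates, semilinear elliptic equations

**AMS subject classifications.** 49J20, 49K40, 35J61, 35J25

## 1. Introduction

This paper concerns a Neumann control problem (NP) for a semilinear elliptic equation in a domain $\Omega$ with boundary $\Gamma$. In computations $\Omega$ is replaced by a simpler domain $\Omega_h$ with boundary $\Gamma_h$, which leads to a second infinite dimensional problem (NP$_h$). We identify the boundaries by a map $g_h:\Gamma_h\to\Gamma$ and estimate $\bar u-\bar u_h\circ g_h^{-1}$, where $\bar u$ and $\bar u_h$ are nearby local solutions. Throughout, $\bar u$ satisfies the second order sufficient condition, and the control bounds are finite if $d\ge3$. Neither the equation nor the control is discretized.

The question was studied by Casas and Sokolowski [6] for polygons with longest side $h$ inscribed in a convex planar $C^2$ domain. Their Theorem 6.1 states that

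$$
\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}\le Ch^{5/3}, \tag{1.1}
$$

with the order $\min\{5,6-2s\}/3$ for the states and adjoint states in $H^s(\Omega_h)$, $0\le s\le 3/2$. For Dirichlet controls they proved the order $h$, which Casas, Günther, and Mateos [5] showed to be optimal. We therefore treat only the Neumann problem.

We know of no earlier improvement of (1.1), but there are several related results. For finite element approximations of Neumann control in polyhedra, where the domain does not change, second order up to logarithms is known on suitable meshes [1]. For linear equations without control, Savaré and Schimperna [13] estimated the energy and $L^2$ errors in Lipschitz domains by means of the Hausdorff distance. Kashiwabara and Kemmochi [10] proved a pointwise finite element estimate of order $h^2|\log h|$ for $C^\infty$ domains, $W^{2,\infty}$ solutions, and quasi-uniform meshes. Boffi and Gastaldi [2] obtained geometric errors of order $h^{3/2}$ in $H^1$ and $h^2$ in $L^2$ of a piecewise smooth domain. The control problem calls for an estimate of boundary traces, and we need it without logarithms and for solutions that may not belong to $H^2$.

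In section 6 we prove, for uniformly Lipschitz domains and uniformly bi-Lipschitz maps $g_h$, that

$$
\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}\le C(\delta_h+\eta_h). \tag{1.2}
$$

Here $\delta_h$ measures the distance between the boundaries and $\eta_h$ is a negative norm of the difference of the surface measures. In section 7 we deduce the order $h^2$ for regular interpolating polyhedra of piecewise $C^{1,1}$ domains in any dimension. In particular, reentrant corners and edges cause no loss. We also show that for convex $\Omega$ and $\Omega_h$ the error is at most a constant times their Hausdorff distance.

In section 8 we return to the setting of [6] and prove

$$
\frac1{\sqrt{720}}\|\mathsf h^2\kappa\,\partial_\tau\bar u\|_{L^2(\Gamma)}-o(h^2)\le\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}\le Ch^2,
$$

where $\kappa$ is the curvature and $\mathsf h$ the local side length. Thus, for polygons with comparable sides, the order is exactly two whenever $\kappa\,\partial_\tau\bar u\not\equiv0$. In the same setting we raise the order in $H^s(\Omega_h)$ to $\min\{2,5/2-s\}$, which is optimal for the adjoint state. We also bound the uniform error of the controls by $Ch^2|\log h|$; we do not claim that this logarithm is necessary.

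In [6] the trace of the error is estimated by interpolation between $L^2$ and $H^{3/2}$. We estimate it directly, through a dual problem with boundary data in $L^2$. By the theorem of Jerison and Kenig [8], the energy of the dual solution in a layer of width $\delta_h$ is $O(\delta_h)$. The use of such layer bounds is known from homogenization [11], and they enter the duality argument of [2]. The passage from the equations to the controls adapts the second order argument of [6].

Sections 2 and 3 introduce (NP) and its optimality conditions, and section 4 introduces (NP$_h$). In section 5 we compare the equations in the two domains and construct the local solutions $\bar u_h$. Sections 6, 7, and 8 contain the general estimate, its geometric consequences, and the lower bounds.

## 2. Neumann control problem

We consider

$$
\text{(NP)}\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L(x,y_u)\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\\[1ex] u\in U=\{u\in L^2(\Gamma):\alpha\le u\le\beta\},\end{cases}
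$$

where $y_u$ solves

$$
-\Delta y+a(x,y)=0\ \text{ in }\Omega,\qquad \partial_\nu y=u\ \text{ on }\Gamma. \tag{2.1}
$$

We make two assumptions on the data.

**(N1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a Lipschitz domain whose closure lies in an open ball $B$. Moreover $N>0$ and $-\infty\le\alpha<\beta\le+\infty$, with $\alpha,\beta$ finite if $d\ge3$.

**(N2)** $L,a:B\times\mathbb R\to\mathbb R$ are Carathéodory functions of class $C^2$ in $y$, with $L(\cdot,0)\in L^1(B)$ and $a(\cdot,0)\in L^\infty(B)$. On each set $B\times[-R,R]$ the functions $L_y,L_{yy},a_y,a_{yy}$ are bounded and uniformly Lipschitz in $y$. Finally $a_y\ge0$, and $a_y\ge\Lambda>0$ on $E\times\mathbb R$ for some $E\subset\Omega$ of positive measure.

We may take $E$ compact. Data given only in $\Omega$ can be extended by zero, so (N2) is the hypothesis of [6].

By (N1), $U\subset L^d(\Gamma)$, and the $L^2$ and $L^d$ topologies agree on $U$. Equation (2.1) has a unique solution, and $u\mapsto y_u$ is of class $C^2$ from $L^d(\Gamma)$ to $H^1(\Omega)\cap L^\infty(\Omega)$; see [15, Chapter 4].

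We need estimates that are uniform in the domain. For $r_0>0$ and $M\ge1$, let $\mathcal L(r_0,M)$ be the class of domains $D\subset B$ with the following property. Every point of $\partial D$ is the origin of orthonormal coordinates in which

$$
D\cap Q=\{x\in Q:x_d>\gamma(x')\},\qquad Q=\{|x'|<r_0,\ |x_d|<4Mr_0\},
$$

for an $M$-Lipschitz function $\gamma$ with $\gamma(0)=0$. We write $S_t(\partial D)=\{x\in\mathbb R^d:\operatorname{dist}(x,\partial D)<t\}$. In the rest of this section the constants depend only on $B$, $r_0$, and $M$.

The reflections $(x',x_d)\mapsto(x',2\gamma(x')-x_d)$ and a partition of unity define an extension operator from $D$ to $\mathbb R^d$. It is bounded in $L^p$ and in $W^{1,p}$ for $1\le p\le\infty$. *Solutions of boundary value problems are always extended by this operator, without change of notation.* Since the reflections are bi-Lipschitz and fix the boundary, the extension satisfies

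$$
\|w\|_{W^{1,p}(S_t(\partial D))}\le C\|w\|_{W^{1,p}(D\cap S_{Ct}(\partial D))}. \tag{2.2}
$$

Integrating the trace inequality over vertical translates of the graphs gives, for $0<t\le1$,

$$
\|w\|_{L^2(S_t(\partial D))}^2\le Ct\|w\|^2_{H^1(\mathbb R^d)},\qquad |S_t(\partial D)|\le Ct. \tag{2.3}
$$

**Lemma 2.1.** *Let $D\in\mathcal L(r_0,M)$, $f\in L^2(D)$, and $v\in L^2(\partial D)$. Let $z\in H^1(D)$ be a weak solution of $-\Delta z=f$, $\partial_\nu z=v$. Then, for $0<t\le1$,*

$$
\|z\|_{H^1(\partial D)}+t^{-1/2}\|z\|_{H^1(S_t(\partial D))}\le C\big(\|f\|_{L^2(D)}+\|v\|_{L^2(\partial D)}+\|z\|_{H^1(D)}\big). \tag{2.4}
$$

*Proof.* By (2.2) and (2.3), it suffices to bound $\|z\|_{H^1(\partial D)}$ and $t^{-1/2}\|\nabla z\|_{L^2(D\cap S_t(\partial D))}$ for small $t$. The product of $z$ with a cut-off function supported in $Q$ solves a Neumann problem in $D\cap Q$ whose data are bounded by the right-hand side of (2.4). Hence we may replace $D$ by the star-shaped Lipschitz domain $D\cap Q$.

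Let $w$ be the Newtonian potential of $f\mathbf 1_D$, so that $\|w\|_{H^2(D)}\le C\|f\|_{L^2(D)}$. The trace inequality and (2.3), applied to $\nabla w$, give the two bounds for $w$.

The function $z_0=z-w$ is harmonic and has Neumann datum in $L^2(\partial D)$. The theorem of Jerison and Kenig [8] (see also [16]) states that the nontangential maximal function of its gradient satisfies

$$
\|(\nabla z_0)^*\|_{L^2(\partial D)}\le C\|\partial_\nu z_0\|_{L^2(\partial D)},
$$

where $C$ depends only on the Lipschitz character of $D$. This bounds the tangential gradient of $z_0$ on $\partial D$. It also bounds the $L^2$ norm of $\nabla z_0$ on each translated graph $x_d=\gamma(x')+s$ for small $s>0$. Integration over $0<s<Ct$ completes the proof. ∎

## 3. First and second order optimality conditions for (NP)

The adjoint state $\varphi_u\in H^1(\Omega)\cap L^\infty(\Omega)$ solves

$$
-\Delta\varphi+a_y(x,y_u)\varphi=L_y(x,y_u)\ \text{ in }\Omega,\qquad\partial_\nu\varphi=0\ \text{ on }\Gamma. \tag{3.1}
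$$

Let $z_{u,v}$ solve $-\Delta z+a_y(x,y_u)z=0$, $\partial_\nu z=v$. Then

$$
J'(u)v=\int_\Gamma(\varphi_u+Nu)v\,d\sigma,
$$

$$
J''(u)v^2=\int_\Omega[L_{yy}(x,y_u)-\varphi_ua_{yy}(x,y_u)]z_{u,v}^2\,dx+N\|v\|_{L^2(\Gamma)}^2 .
$$

Both expressions are defined for all $v\in L^2(\Gamma)$.

We call $\bar u\in U$ *stationary* if $J'(\bar u)(u-\bar u)\ge0$ for all $u\in U$. Every local minimum is stationary. Write $\bar y$ and $\bar\varphi$ for the state and adjoint state of $\bar u$, and $P$ for the projection of $\mathbb R$ onto $[\alpha,\beta]$. Stationarity is equivalent to

$$
\bar u=P(-\bar\varphi/N)\quad\text{on }\Gamma. \tag{3.2}
$$

In particular $\bar u\in H^1(\Gamma)$, by Lemma 2.1.

The critical cone $C_{\bar u}$ consists of the $v\in L^2(\Gamma)$ with $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $v=0$ where $\bar\varphi+N\bar u\neq0$. The second order sufficient condition is

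$$
J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{3.3}
$$

We use it through the next lemma. The argument is standard; compare [6, Theorem 7.3 and Lemma 9.2].

**Lemma 3.1.** *Let $\bar u$ be stationary and satisfy (3.3). There are $\mu,\rho>0$ such that every $u\in U$ with $\|u-\bar u\|_{L^2(\Gamma)}\le\rho$ satisfies*

$$
J'(u)(u-\bar u)\ge\mu\|u-\bar u\|^2_{L^2(\Gamma)},\qquad J(u)-J(\bar u)\ge\frac\mu2\|u-\bar u\|^2_{L^2(\Gamma)}. \tag{3.4}
$$

*Proof.* Recall that $J'(\bar u)(u-\bar u)\ge0$. By the mean value theorem and Taylor's formula, it is enough to find $\mu,\rho$ such that

$$
J'(\bar u)(u-\bar u)+J''(\hat u)(u-\bar u)^2\ge\mu\|u-\bar u\|_{L^2(\Gamma)}^2
$$

for all $u,\hat u\in U$ within distance $\rho$ of $\bar u$.

Suppose that this fails for $\mu=\rho=1/k$ at $u_k,\hat u_k$. Put $t_k=\|u_k-\bar u\|_{L^2(\Gamma)}>0$ and $v_k=(u_k-\bar u)/t_k$. Along a subsequence, $v_k\rightharpoonup v$ in $L^2(\Gamma)$. The states and adjoint states of $\hat u_k$ converge uniformly, and $z_{\hat u_k,v_k}\to z_{\bar u,v}$ in $L^2(\Omega)$. Therefore

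$$
J''(\hat u_k)v_k^2\to J''(\bar u)v^2+N\big(1-\|v\|_{L^2(\Gamma)}^2\big). \tag{3.5}
$$

We also have

$$
0\le t_k^{-1}J'(\bar u)v_k\le \frac1k-J''(\hat u_k)v_k^2 .
$$

Hence $J'(\bar u)v=0$, and the limit in (3.5) is nonpositive.

The function $v$ inherits the sign conditions from $v_k$, so $(\bar\varphi+N\bar u)v\ge0$ by (3.2). Since this product has integral zero, $v\in C_{\bar u}$. Both terms of the limit in (3.5) are then nonnegative, so both vanish. This gives $\|v\|_{L^2(\Gamma)}=1$ and, by (3.3), $v=0$, a contradiction. ∎

## 4. Control problem (NP$_h$)

We consider domains $\Omega_h$, $h\to0$, that satisfy the following conditions with fixed $r_0$ and $M$. They need not be polyhedral or contained in $\Omega$.

**(G1)** $\Omega$ and all $\Omega_h$ belong to $\mathcal L(r_0,M)$.

**(G2)** There are bijections $g_h:\Gamma_h\to\Gamma$, with $g_h$ and $g_h^{-1}$ both $M$-Lipschitz, and positive numbers $\delta_h\to0$ such that

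$$
|g_h(x)-x|\le\delta_h\ \text{ on }\Gamma_h,\qquad \operatorname{dist}(x,\Gamma)\le\delta_h\ \text{ on }\Omega\triangle\Omega_h .
$$

Composition with $g_h$ is an isomorphism between the $L^2$ spaces, and between the $H^1$ spaces, of the two boundaries, with uniform bounds. Let $m_h$ be the Jacobian of $g_h^{-1}$, so that

$$
\int_{\Gamma_h}v\circ g_h\,d\sigma_h=\int_\Gamma v\,m_h\,d\sigma,\qquad M^{1-d}\le m_h\le M^{d-1}.
$$

We compare the surface measures by means of

$$
\eta_h=\sup\Big\{\Big|\int_\Gamma(1-m_h)vw\,d\sigma\Big|:\ \|v\|_{H^1(\Gamma)}\le1,\ \|w\|_{H^1(\Gamma)}\le1\Big\}. \tag{4.1}
$$

**(G3)** $\eta_h\to0$.

We put $\varepsilon_h=\delta_h+\eta_h$. From now on $h$ is sufficiently small, and $C$ and $c_0$ denote positive constants independent of $h$.

Problem (NP$_h$) is obtained from (NP) by replacing $\Omega,\Gamma$ with $\Omega_h,\Gamma_h$. We denote its cost, feasible set, states, and adjoint states by $J_h$, $U_h$, $y_{h,u}$, and $\varphi_{h,u}$.

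The equations in $\Omega_h$ are uniformly coercive:

$$
\|w\|_{H^1(\Omega_h)}^2\le C\big(\|\nabla w\|^2_{L^2(\Omega_h)}+\|w\|^2_{L^2(E)}\big). \tag{4.2}
$$

To see this, fix $t>0$ and a connected Lipschitz domain $\Omega'\Subset\Omega$ that contains $E$ and $\Omega\setminus S_t(\Gamma)$. For small $h$, (G2) gives $\Omega'\subset\Omega_h$ and $\Omega_h\setminus\Omega'\subset S_t(\Gamma)$. By (2.3), $\|w\|^2_{L^2(\Omega_h\setminus\Omega')}\le Ct\|w\|^2_{H^1(\Omega_h)}$. For small $t$ this term can be absorbed, and the Poincaré inequality in $\Omega'$ yields (4.2).

The Sobolev and trace constants of $\Omega_h$ are uniform by (G1). Hence (4.2), Stampacchia's truncation method, and Lemma 2.1 give, for $u\in U_h$ with $\|u\|_{L^2(\Gamma_h)}\le R$,

$$
\|y_{h,u}\|_{L^\infty(\Omega_h)}+\|\varphi_{h,u}\|_{L^\infty(\Omega_h)}+\|\varphi_{h,u}\|_{H^1(\Gamma_h)}\le C_R. \tag{4.3}
$$

A stationary point $\bar u_h$ of (NP$_h$), with state $\bar y_h$ and adjoint state $\bar\varphi_h$, satisfies

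$$
\bar u_h=P(-\bar\varphi_h/N)\quad\text{on }\Gamma_h. \tag{4.4}
$$

Finally we compare the traces on the two boundaries. For smooth boundaries, inequalities of this kind appear in [3, 10]. Set

$$
S=S_{3\delta_h}(\Gamma),\qquad\text{so that}\qquad \Omega\triangle\Omega_h\subset S\subset S_{4\delta_h}(\Gamma_h).
$$

**Lemma 4.1.** *Under (G1) and (G2), every $w\in H^1(\mathbb R^d)$ satisfies*

$$
\|w-w\circ g_h\|_{L^2(\Gamma_h)}\le C\delta_h^{1/2}\|\nabla w\|_{L^2(S)}.
$$

*Proof.* Write $\delta=\delta_h$ and choose a maximal $\delta$-separated set $\{x_i\}\subset\Gamma$. The balls $B(x_i,\delta)$ cover $\Gamma$. The balls $B_i=B(x_i,3\delta)$ lie in $S$ and have bounded overlap. Let $w_i$ be the mean of $w$ over $B_i$.

For $\Sigma=\Gamma$ or $\Sigma=\Gamma_h$, the set $\Sigma\cap B(x_i,2\delta)$ lies on an $M$-Lipschitz graph. Integration along vertical segments of length $\delta$ and the Poincaré inequality give

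$$
\int_{\Sigma\cap B(x_i,2\delta)}|w-w_i|^2\le C\int_{B_i}\big(\delta^{-1}|w-w_i|^2+\delta|\nabla w|^2\big)\le C\delta\int_{B_i}|\nabla w|^2.
$$

The set $g_h^{-1}(\Gamma\cap B(x_i,\delta))$ is contained in $B(x_i,2\delta)$, and $m_h$ is bounded. So the integral of $|w-w\circ g_h|^2$ over this set is at most $C\delta\int_{B_i}|\nabla w|^2$. We conclude by summing over $i$. ∎

## 5. Convergence analysis

In this section (N1), (N2), and (G1)–(G3) are assumed. For $w\in H^1(\Omega)$ and $w_h\in H^1(\Omega_h)$ we write

$$
\mathcal D_h(w,w_h)=\|w-w_h\|_{L^2(\Omega_h)}+\|w\circ g_h-w_h\|_{L^2(\Gamma_h)}.
$$

We begin with linear equations.

**Theorem 5.1.** *Let $c,f\in L^\infty(B)$, with $0\le c\le K$ and $c\ge\Lambda$ on $E$. Let $f_h\in L^2(\Omega_h)$, $u\in H^1(\Gamma)$, and $u_h\in L^2(\Gamma_h)$. Suppose that*

$$
\begin{aligned}-\Delta y+cy&=f&&\text{in }\Omega,&\partial_\nu y&=u&&\text{on }\Gamma,\\ -\Delta y_h+cy_h&=f_h&&\text{in }\Omega_h,&\partial_{\nu_h}y_h&=u_h&&\text{on }\Gamma_h.\end{aligned}
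$$

*Then*

$$
\mathcal D_h(y,y_h)\le C_K\big(\delta_h\|f\|_{L^\infty(B)}+\varepsilon_h\|u\|_{H^1(\Gamma)}+\|f-f_h\|_{L^2(\Omega_h)}+\|u\circ g_h-u_h\|_{L^2(\Gamma_h)}\big). \tag{5.1}
$$

*Proof.* Put $e=y-y_h\in H^1(\Omega_h)$ and

$$
X^2=\|e\|_{L^2(\Omega_h)}^2+\|e\|^2_{L^2(\Gamma_h)},\qquad F=\|f\|_{L^\infty(B)}+\|u\|_{L^2(\Gamma)}.
$$

Let $z$ solve

$$
-\Delta z+cz=e\ \text{ in }\Omega_h,\qquad\partial_{\nu_h}z=e\ \text{ on }\Gamma_h.
$$

By (4.2), $\|z\|_{H^1(\Omega_h)}\le CX$. Likewise $\|y\|_{H^1(\Omega)}\le CF$. Lemma 2.1, applied in $\Omega_h$ and in $\Omega$, gives

$$
\|z\|_{H^1(\Gamma_h)}\le CX,\qquad\|z\|_{H^1(S)}\le C\delta_h^{1/2}X,\qquad\|y\|_{H^1(S)}\le C\delta_h^{1/2}F. \tag{5.2}
$$

We test the equation of $z$ with $e$, and those of $y$ and $y_h$ with $z$. This yields

$$
\begin{aligned}X^2={}&\int_{\Omega_h}(\nabla e\cdot\nabla z+cez)\,dx\\ ={}&\int_B(\mathbf 1_{\Omega_h}-\mathbf 1_\Omega)(\nabla y\cdot\nabla z+cyz-fz)\,dx+\int_{\Omega_h}(f-f_h)z\,dx\\&+\Big[\int_\Gamma uz\,d\sigma-\int_{\Gamma_h}u_hz\,d\sigma_h\Big].\end{aligned}
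$$

The integrand over $B$ vanishes outside $S$. By (5.2) and $|S|\le C\delta_h$, that integral is bounded by $C\delta_hFX$. The next one is bounded by $C\|f-f_h\|_{L^2(\Omega_h)}X$.

For the bracket, set $\hat z=(z|_{\Gamma_h})\circ g_h^{-1}$. Lemma 4.1 and (5.2) give

$$
\|\hat z\|_{H^1(\Gamma)}\le CX,\qquad\|z-\hat z\|_{L^2(\Gamma)}\le C\delta_hX.
$$

The bracket equals

$$
\int_\Gamma u(z-\hat z)\,d\sigma+\int_\Gamma(1-m_h)u\hat z\,d\sigma+\int_{\Gamma_h}(u\circ g_h-u_h)z\,d\sigma_h .
$$

By (4.1), its modulus is at most

$$
C\big(\delta_h\|u\|_{L^2(\Gamma)}+\eta_h\|u\|_{H^1(\Gamma)}+\|u\circ g_h-u_h\|_{L^2(\Gamma_h)}\big)X.
$$

Thus $X$ is bounded by the right-hand side of (5.1). Finally, Lemma 4.1 and (5.2) give $\|y-y\circ g_h\|_{L^2(\Gamma_h)}\le C\delta_hF$. ∎

**Theorem 5.2.** *Let $u\in U$ and $u_h\in U_h$ satisfy $\|u\|_{H^1(\Gamma)}+\|u_h\|_{L^2(\Gamma_h)}\le R$. Then*

$$
\mathcal D_h(y_u,y_{h,u_h})+\mathcal D_h(\varphi_u,\varphi_{h,u_h})\le C_R\big(\varepsilon_h+\|u\circ g_h-u_h\|_{L^2(\Gamma_h)}\big). \tag{5.3}
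$$

*Proof.* Denote the four functions by $y,y_h,\varphi,\varphi_h$. They and their extensions are uniformly bounded; see (4.3).

For the states, let

$$
c=\int_0^1a_y(\cdot,y_h+s(y-y_h))\,ds\ \text{ in }\Omega_h,\qquad c=0\ \text{ elsewhere}.
$$

Theorem 5.1 applies with $f=cy-a(\cdot,y)$ and $f_h=cy_h-a(\cdot,y_h)$. Since $f=f_h$ in $\Omega_h$, we obtain the bound for $\mathcal D_h(y,y_h)$.

For the adjoint states, apply Theorem 5.1 with zero boundary data and

$$
c=a_y(\cdot,y),\qquad f=L_y(\cdot,y),\qquad f_h=L_y(\cdot,y_h)+[a_y(\cdot,y)-a_y(\cdot,y_h)]\varphi_h.
$$

By (N2), $\|f-f_h\|_{L^2(\Omega_h)}\le C_R\|y-y_h\|_{L^2(\Omega_h)}$, and this has just been estimated. ∎

**Theorem 5.3.** *Let $\bar u$ be stationary and satisfy (3.3). For small $h$ there are local minima $\bar u_h$ of (NP$_h$) such that $\bar u_h\circ g_h^{-1}\to\bar u$ in $L^2(\Gamma)$.*

*Proof.* For $u\in U$ with $\|u\|_{H^1(\Gamma)}\le R$, (5.3) and (4.1) imply

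$$
|J_h(u\circ g_h)-J(u)|\le C_R\varepsilon_h+\int_{\Omega\triangle\Omega_h}|L(x,0)|\,dx\to0. \tag{5.4}
$$

Take $\rho$ from Lemma 3.1. By the direct method, $J_h$ has a minimizer $\bar u_h$ in the convex set

$$
\{v\in U_h:\|v-\bar u\circ g_h\|_{L^2(\Gamma_h)}\le M^{(1-d)/2}\rho\}.
$$

Then $\bar u_h$ also minimizes the linear functional $J_h'(\bar u_h)$ over this set. The control $\bar u\circ g_h$ is a Slater point for the norm constraint. Hence there is a multiplier $\lambda_h\ge0$ such that

$$
\bar u_h=P\Big(\frac{\lambda_h\,\bar u\circ g_h-\varphi_{h,\bar u_h}}{N+\lambda_h}\Big).
$$

By (4.3), the controls $\tilde u_h=\bar u_h\circ g_h^{-1}$ are bounded in $H^1(\Gamma)$. They also satisfy $\|\tilde u_h-\bar u\|_{L^2(\Gamma)}\le\rho$. From (3.4) and (5.4) we get

$$
\frac\mu2\|\tilde u_h-\bar u\|^2_{L^2(\Gamma)}\le J(\tilde u_h)-J(\bar u)\le J_h(\bar u_h)-J_h(\bar u\circ g_h)+o(1)\le o(1).
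$$

So the norm constraint is inactive for small $h$, and $\bar u_h$ is a local minimum of (NP$_h$). ∎

## 6. Error estimates for problems (NP$_h$)

In the rest of the paper, $\bar u$ is a stationary point of (NP) satisfying (3.3). We let $\bar u_h$ be any stationary point of (NP$_h$) with

$$
\|\bar u_h\circ g_h^{-1}-\bar u\|_{L^2(\Gamma)}\le\rho,
$$

where $\rho$ comes from Lemma 3.1. Such points exist by Theorem 5.3. Every family of local minima converging to $\bar u$, as in [6, Theorem 6.1], has this property for small $h$.

**Theorem 6.1.** *Assume (N1), (N2), and (G1)–(G3), and let $\bar u$ and $\bar u_h$ be as above. Then, for small $h$,*

$$
\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}+\mathcal D_h(\bar y,\bar y_h)+\mathcal D_h(\bar\varphi,\bar\varphi_h)\le C(\delta_h+\eta_h). \tag{6.1}
$$

*Proof.* Let $u=\bar u_h\circ g_h^{-1}\in U$. By (4.3) and (4.4), $\|u\|_{H^1(\Gamma)}\le C$. The relation (4.4) is pointwise, so it yields a variational inequality with respect to the measure of $\Gamma$:

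$$
\int_\Gamma(\bar\varphi_h\circ g_h^{-1}+Nu)(u-\bar u)\,d\sigma\le0.
$$

Together with (3.4), this gives

$$
\mu\|u-\bar u\|_{L^2(\Gamma)}^2\le\int_\Gamma(\varphi_u+Nu)(u-\bar u)\,d\sigma\le\int_\Gamma(\varphi_u-\bar\varphi_h\circ g_h^{-1})(u-\bar u)\,d\sigma.
$$

Since $u\circ g_h=\bar u_h$, Theorem 5.2 for the pair $(u,\bar u_h)$ shows that $\|\varphi_u-\bar\varphi_h\circ g_h^{-1}\|_{L^2(\Gamma)}\le C\varepsilon_h$. This proves the estimate for the controls. Theorem 5.2 for the pair $(\bar u,\bar u_h)$ gives the other two. ∎

For convex domains we also have a uniform estimate.

**Theorem 6.2.** *In addition to the hypotheses of Theorem 6.1, let $d\le3$ and let $\Omega$ and $\Omega_h$ be convex. Then*

$$
\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^\infty(\Gamma)}\le C(\delta_h|\log\delta_h|+\eta_h). \tag{6.2}
$$

*Proof.* We use two known facts about convex domains.

First, a function with zero Neumann datum satisfies $\|\nabla w\|_{L^\infty}\le C\|\Delta w\|_{L^\infty}$, where $C$ depends only on $d$, the volume, and the relative isoperimetric constant [12]. These quantities are uniformly controlled for the $\Omega_h$. Thus the extended functions $\bar\varphi_h$ are bounded in $W^{1,\infty}(\mathbb R^d)$.

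Second, the Neumann heat kernel of $\Omega$ satisfies

$$
p_t(x,x')\le C\max\{1,t^{-d/2}\}e^{-|x-x'|^2/(Ct)},\qquad|\nabla_xp_t(x,x')|\le Ct^{-(d+1)/2}e^{-|x-x'|^2/(Ct)};
$$

see [7, Theorem 3.2.9] and [17, Theorem 1.2]. Hence the Green function $G=\int_0^\infty e^{-t}p_t\,dt$ satisfies $|G|+|\nabla_xG|\le C|x-x'|^{1-d}$. Since $d\le3$, it also satisfies $\|G(\cdot,x')\|_{L^2(\Omega)}\le C$.

Let $\psi\in C_c^\infty(\Omega)$ with $\|\psi\|_{L^1(\Omega)}\le1$, and let $z$ solve $-\Delta z+z=\psi$ in $\Omega$, $\partial_\nu z=0$. A ball of radius $r$ meets $S_t(\Gamma)$ in a set of measure at most $C\min\{t,r\}r^{d-1}$. Summing over dyadic annuli around $x'$ and using (2.2), we obtain

$$
\|z\|_{L^2(\Omega)}\le C,\qquad\|z\|_{W^{1,1}(S)}\le C\delta_h|\log\delta_h|.
$$

The functions $f=\bar\varphi-\Delta\bar\varphi$ in $\Omega$ and $f_h=\bar\varphi_h-\Delta\bar\varphi_h$ in $\Omega_h$ are uniformly bounded. By the adjoint equations and (6.1), $\|f-f_h\|_{L^2(\Omega\cap\Omega_h)}\le C\varepsilon_h$. Moreover,

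$$
\int_\Omega(\bar\varphi-\bar\varphi_h)\psi=\int_\Omega fz-\int_{\Omega_h}f_hz+\int_B(\mathbf 1_{\Omega_h}-\mathbf 1_\Omega)(\nabla\bar\varphi_h\cdot\nabla z+\bar\varphi_hz).
$$

The right-hand side is bounded by $C\varepsilon_h\|z\|_{L^2(\Omega)}+C\|z\|_{W^{1,1}(S)}$. Taking the supremum over $\psi$, we bound $\|\bar\varphi-\bar\varphi_h\|_{L^\infty(\Omega)}$ by the right-hand side of (6.2). Since $|\bar\varphi_h-\bar\varphi_h\circ g_h^{-1}|\le C\delta_h$ on $\Gamma$, the claim follows from (3.2) and (4.4). ∎

## 7. Piecewise smooth domains and convex domains

We now verify (G1)–(G3) and estimate $\eta_h$ in two situations. Since $\|vw\|_{W^{1,1}(\Gamma)}\le C\|v\|_{H^1(\Gamma)}\|w\|_{H^1(\Gamma)}$, density gives

$$
\eta_h\le C\sup\Big\{\Big|\int_\Gamma(1-m_h)\psi\,d\sigma\Big|:\ \psi\text{ Lipschitz},\ \|\psi\|_{W^{1,1}(\Gamma)}\le1\Big\}. \tag{7.1}
$$

We call $\Gamma$ *piecewise $C^{1,1}$* if, up to a null set, it is a finite disjoint union of faces $X(\hat F)$. Here each $\hat F\subset\mathbb R^{d-1}$ is a bounded Lipschitz domain, and each $X$ is bi-Lipschitz with Lipschitz first derivatives.

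**Theorem 7.1.** *Let $\Omega$ be a Lipschitz domain with piecewise $C^{1,1}$ boundary. Let $k_h:\Gamma\to\mathbb R^d$ satisfy $|k_h|\le\delta_h\to0$ and have Lipschitz constant at most $\theta_h\to0$. For small $h$, the set $\Gamma_h=(\mathrm{id}+k_h)(\Gamma)$ bounds a domain $\Omega_h$ for which (G1)–(G3) hold with $g_h=(\mathrm{id}+k_h)^{-1}$, and*

$$
\eta_h\le C(\delta_h+\theta_h^2).
$$

*Proof.* Extend $k_h$ to $\mathbb R^d$ with the same two bounds, by Kirszbraun's theorem followed by projection onto a ball. Then $T=\mathrm{id}+k_h$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$, and $T^{-1}-\mathrm{id}$ is $2\theta_h$-Lipschitz. Put $\Omega_h=T(\Omega)$.

In a chart of $\Omega$, the set $\Omega_h$ is given by $\Phi\circ T^{-1}>0$, where $\Phi(x)=x_d-\gamma(x')$. The function $\Phi\circ T^{-1}$ is uniformly Lipschitz, and it increases in $x_d$ at rate at least $1-2(1+M)\theta_h\ge1/2$. Its zero set is therefore a uniformly Lipschitz graph. This proves (G1), after a change of $r_0$ and $M$.

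If $x\in\Omega\triangle\Omega_h$, exactly one of $x$ and $T^{-1}x$ lies in $\Omega$. The segment joining them meets $\Gamma$ and has length at most $\delta_h$. This proves (G2).

Expanding the Gram determinant of $\mathrm{id}+k_h$ on the tangent planes gives

$$
m_h=1+\operatorname{div}_\Gamma k_h+O(\theta_h^2)\quad\text{a.e. on }\Gamma.
$$

On a face $F=X(\hat F)$ with metric tensor $(\mathsf g_{ij})$ we have

$$
\int_F\psi\operatorname{div}_\Gamma k_h\,d\sigma=\sum_i\int_{\hat F}(\psi\circ X)\,A_i\cdot\partial_i(k_h\circ X),\qquad A_i=\sqrt{\det\mathsf g}\,\sum_j\mathsf g^{ij}\partial_jX.
$$

The fields $A_i$ are Lipschitz. We integrate by parts and use the trace embedding $W^{1,1}(\hat F)\to L^1(\partial\hat F)$. This bounds the integral by $C\delta_h\|\psi\|_{W^{1,1}(\Gamma)}$, and (7.1) completes the proof. ∎

The usual polyhedral approximations are of this form.

*(a) Polygons.* Let $d=2$. Choose nodes on $\Gamma$ that include the endpoints of the faces, in such a way that the longest arc between consecutive nodes $x_j,x_{j+1}$ shrinks to zero. Put $h_j=|x_{j+1}-x_j|$ and $h=\max h_j$. Let $\tau_j=(x_{j+1}-x_j)/h_j$, and let $\nu_j$ be the outer normal of the side $[x_j,x_{j+1}]$. The corresponding arc is the graph of a function $\phi_j$ over this side. As in [6], define

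$$
g_h(x_j+t\tau_j)=x_j+t\tau_j+\phi_j(t)\nu_j,\qquad0\le t\le h_j. \tag{7.2}
$$

Here $\phi_j(0)=\phi_j(h_j)=0$ and $|\phi_j''|\le C$. We take $k_h=g_h^{-1}-\mathrm{id}$. No relation among the $h_j$ is required.

*(b) Regular polyhedra.* Let $d\ge3$, and let $\Gamma$ be conformingly triangulated by curved simplices $X_T(\hat T)$. Assume that the simplices $\hat T\subset\mathbb R^{d-1}$ are shape regular with diameter at most $h$. Assume also that the maps $X_T$ are uniformly bi-Lipschitz and uniformly $C^{1,1}$, with affine transition maps on common faces. Let $\Pi$ denote affine interpolation, and take $k_h=(\Pi X_T-X_T)\circ X_T^{-1}$ on $X_T(\hat T)$. Then $\Gamma_h$ is the polyhedral surface with the same vertices.

**Corollary 7.2.** *Assume (N1), (N2), and (3.3). Let $\Gamma$ be piecewise $C^{1,1}$, and let $\Omega_h$ be given by (a) or (b). Then the left-hand side of (6.1) is at most $Ch^2$.*

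*Proof.* In both cases $k_h$ is continuous, $|k_h|\le Ch^2$, and $|\nabla_\Gamma k_h|\le Ch$. Nearby points of a Lipschitz boundary are joined on it by paths of length comparable to their distance. For the other pairs of points we use the bound on $|k_h|$. Hence $\theta_h\le Ch$, and Theorems 7.1 and 6.1 apply. ∎

For convex domains no smoothness is needed, although $m_h$ need not tend to $1$ uniformly. We write $d_H$ for the Hausdorff distance.

**Theorem 7.3.** *Assume (N1), (N2), and (3.3). Let $\Omega$ and $\Omega_h$ be convex domains in $\mathbb R^d$ with $0<d_H(\Omega,\Omega_h)\to0$. Let $g_h$ be the radial projection from a fixed point of $\Omega$. Then (G1)–(G3) hold for small $h$, and*

$$
\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}+\mathcal D_h(\bar y,\bar y_h)+\mathcal D_h(\bar\varphi,\bar\varphi_h)\le C\,d_H(\Omega,\Omega_h).
$$

*Proof.* Take the center of projection as the origin, with $B(0,2r)\subset\Omega$, and put $\lambda=1+d_H(\Omega,\Omega_h)/r$. Comparison of the support functions gives, for small $h$,

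$$
B(0,r)\subset\lambda^{-1}\Omega\subset\Omega_h\subset\lambda\Omega.
$$

Convex domains lying between two fixed concentric balls are uniformly Lipschitz, and their radial projections are uniformly bi-Lipschitz. So (G1) and (G2) hold with $\delta_h=C(\lambda-1)$. It remains to prove $\eta_h\le C(\lambda-1)$.

We use a weighted form of the monotonicity of perimeter. If $K\subset K'$ are convex bodies and $\psi\ge0$ is Lipschitz, then

$$
\int_{\partial K}\psi\,d\sigma\le\int_{\partial K'}\psi\,d\sigma+\int_{K'\setminus K}|\nabla\psi|\,dx. \tag{7.3}
$$

Suppose first that $K$ is a polytope. From a point $x$ of a facet with outer normal $\nu$, follow the normal ray until it leaves $K'$ at $x+t(x)\nu$. For almost every $x$,

$$
\psi(x)\le\psi(x+t(x)\nu)+\int_0^{t(x)}|\nabla\psi(x+t\nu)|\,dt.
$$

The prisms erected over different open facets are disjoint, and orthogonal projection does not increase area. Integration over the facets gives (7.3). For general $K$, approximate from inside by polytopes and use the weak continuity of the boundary measure of convex bodies [14, section 4.2].

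Now let $\psi\ge0$ be Lipschitz on $\Gamma$. Extend it to a nonnegative Lipschitz function that is homogeneous of degree zero outside $B(0,r/2)$. Then

$$
\int_{\Gamma_h}\psi\,d\sigma_h=\int_\Gamma\psi m_h\,d\sigma,\qquad\int_{\partial(\lambda^{\pm1}\Omega)}\psi\,d\sigma=\lambda^{\pm(d-1)}\int_\Gamma\psi\,d\sigma.
$$

Since $x\cdot\nu(x)\ge2r$ on $\Gamma$, we also have

$$
\int_{\lambda\Omega\setminus\lambda^{-1}\Omega}|\nabla\psi|\,dx\le C(\lambda-1)\|\nabla_\Gamma\psi\|_{L^1(\Gamma)}.
$$

Applying (7.3) to $\lambda^{-1}\Omega\subset\Omega_h$ and to $\Omega_h\subset\lambda\Omega$, we get

$$
\Big|\int_\Gamma(1-m_h)\psi\,d\sigma\Big|\le C(\lambda-1)\|\psi\|_{W^{1,1}(\Gamma)}.
$$

For general $\psi$ we treat the positive and negative parts separately. The theorem follows from (7.1) and Theorem 6.1. ∎

Every convex body lies within Hausdorff distance $Cn^{-2/(d-1)}$ of a polytope with at most $n$ vertices [4]. Theorem 7.3 transfers this rate to the optimal controls. In the plane, suitable $n$-gons thus give the error $O(n^{-2})$ on every bounded convex domain.

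## 8. Optimality of the error estimates

In Theorems 8.1 and 8.2 we work in the setting of [6]. Thus $\Omega\subset\mathbb R^2$ is convex and of class $C^2$, the polygons $\Omega_h\subset\Omega$ are those of (a), and $g_h$ is given by (7.2). We keep (N1), (N2), and (3.3). By [6, Theorem 3.1], $\bar\varphi\in W^{2,p}(\Omega)$ for all $p<\infty$. In particular $\bar\varphi\in C^1(\bar\Omega)$ and $\bar u$ is Lipschitz.

**Theorem 8.1.** *In this setting,*

$$
\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}\le Ch^2,\qquad\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^\infty(\Gamma)}\le Ch^2|\log h|, \tag{8.1}
$$

$$
\|\bar y-\bar y_h\|_{H^s(\Omega_h)}+\|\bar\varphi-\bar\varphi_h\|_{H^s(\Omega_h)}\le Ch^{\min\{2,\,5/2-s\}},\qquad0\le s\le\tfrac32. \tag{8.2}
$$

*Proof.* Corollary 7.2 and Theorem 6.2 give (8.1).

Let $w$ be $\bar y-\bar y_h$ or $\bar\varphi-\bar\varphi_h$. From Corollary 7.2, the equations, and Lemmas 2.1 and 4.1, we obtain

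$$
\|w\|_{L^2(\Omega_h)}+\|\Delta w\|_{L^2(\Omega_h)}+\|w\|_{L^2(\Gamma_h)}\le Ch^2. \tag{8.3}
$$

A harmonic function $w_0\in H^1(D)$ in a Lipschitz domain satisfies $\|w_0\|_{H^{1/2}(D)}\le C\|w_0\|_{L^2(\partial D)}$, with $C$ depending only on the Lipschitz character [9, section 5]. After subtracting a Newtonian potential, we deduce from (8.3) that $\|w\|_{H^{1/2}(\Omega_h)}\le Ch^2$.

Theorems 5.1 and 5.2 of [6] state that

$$
\|w\|_{H^{3/2}(\Omega_h)}\le C\big(\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}+h[1+\|\bar u\|_{H^{1/2}(\Gamma)}]\big),
$$

and this is at most $Ch$. Interpolation, whose constants are uniform by (G1), gives (8.2). ∎

Let $\kappa$ be the curvature of $\Gamma$, and let $\mathsf h$ be the function equal to $h_j$ on the arc from $x_j$ to $x_{j+1}$.

**Theorem 8.2.** *In the same setting,*

$$
\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}\ge\frac1{\sqrt{720}}\|\mathsf h^2\kappa\,\partial_\tau\bar u\|_{L^2(\Gamma)}-o(h^2). \tag{8.4}
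$$

*Suppose moreover that $h/\min_jh_j$ is bounded and that $\kappa\,\partial_\tau\bar u\ne0$ in $L^2(\Gamma)$. Then, for small $h$ and $1/2\le s\le3/2$,*

$$
\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}\ge c_0h^2,\qquad\|\bar\varphi-\bar\varphi_h\|_{H^s(\Omega_h)}\ge c_0h^{5/2-s}. \tag{8.5}
$$

*Proof.* Let $\Gamma_I=\{x\in\Gamma:\alpha<\bar u(x)<\beta\}$. On this relatively open set $\bar u=-\bar\varphi/N$, and $\partial_\tau\bar u=0$ a.e. outside it. Fix $\xi\in C_c^\infty(\mathbb R^2)$ with $0\le\xi\le1$ and $\Gamma\cap\operatorname{supp}\xi\subset\Gamma_I$. Constants may depend on $\xi$.

Put $e=h^{-2}(\bar\varphi_h-\bar\varphi)$. By (8.3), $e$ and $\Delta e$ are bounded in $L^2(\Omega_h)$, and $e$ is bounded in $L^2(\Gamma_h)$.

*Step 1. Reduction to $e$.* By the uniform convergence in (8.1), neither $\bar u_h$ nor $\bar u\circ g_h$ touches the bounds on $\Gamma_h\cap\operatorname{supp}\xi$ for small $h$. On this set,

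$$
N(\bar u\circ g_h-\bar u_h)=h^2e+(\bar\varphi-\bar\varphi\circ g_h).
$$

Let $\omega_j$ be the region between the $j$th side and its arc. Since $\bar\varphi\in C^1(\bar\Omega)$ and $\partial_\nu\bar\varphi=0$, we have $\nabla\bar\varphi\cdot\nu_j=o(1)$ on $\omega_j$, uniformly in $j$. Hence $\bar\varphi-\bar\varphi\circ g_h=o(h^2)$ uniformly on $\Gamma_h$. As $m_h\le1$, it follows that

$$
N\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}\ge h^2\|\xi e\|_{L^2(\Gamma_h)}-o(h^2). \tag{8.6}
$$

*Step 2. An oscillating test function.* Let $\langle\phi_j\rangle$ be the mean of $\phi_j$ on $[0,h_j]$, and put $q_j=\xi(x_j)\nabla\bar\varphi(x_j)\cdot\tau_j$. Define $b$ on $\Gamma_h$ by

$$
b(x_j+t\tau_j)=h^{-2}q_j\int_0^t(\phi_j(t')-\langle\phi_j\rangle)\,dt'.
$$

This function vanishes at the nodes and satisfies $|b|\le Ch$. Its tangential derivative $b'$ is uniformly bounded. Continuity of the curvature gives $\phi_j(t)=\frac12\kappa(x_j)t(h_j-t)+o(h_j^2)$, uniformly in $j$. Since

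$$
\int_0^1\Big(\frac{t(1-t)}2-\frac1{12}\Big)^2dt=\frac1{720},
$$

we obtain

$$
A_h:=\|b'\|_{L^2(\Gamma_h)}=\frac{N}{\sqrt{720}\,h^2}\|\xi\,\mathsf h^2\kappa\,\partial_\tau\bar u\|_{L^2(\Gamma)}+o(1). \tag{8.7}
$$

Let $\chi$ be harmonic in $\Omega_h$ with trace $b$. The maximum principle gives $|\chi|\le Ch$. Because $b\in H^1(\Gamma_h)$, the gradient of $\chi$ has nontangential limits and $(\nabla\chi)^*\in L^2(\Gamma_h)$ [16]. This justifies the Rellich identity

$$
\int_{\Gamma_h}\Big[(V\cdot\nu_h)\big(|b'|^2-|\partial_{\nu_h}\chi|^2\big)-2(V\cdot\tau_h)b'\partial_{\nu_h}\chi\Big]=\int_{\Omega_h}\Big[|\nabla\chi|^2\operatorname{div}V-2\nabla\chi\cdot DV\nabla\chi\Big]
$$

for $C^1$ vector fields $V$. Take for $V$ a fixed $C^1$ extension of the normal of $\Gamma$, so that $|V-\nu_h|\le Ch$ on $\Gamma_h$. With $Z_h=\|\partial_{\nu_h}\chi\|_{L^2(\Gamma_h)}$ we get

$$
\|\nabla\chi\|^2_{L^2(\Omega_h)}=\int_{\Gamma_h}b\,\partial_{\nu_h}\chi\le ChZ_h,\qquad Z_h^2\le A_h^2+Ch(A_h^2+Z_h^2+Z_h).
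$$

Since $A_h$ is bounded, it follows that

$$
Z_h\le A_h+o(1),\qquad\|\nabla\chi\|_{L^2(\Omega_h)}\le Ch^{1/2}. \tag{8.8}
$$

*Step 3. The normal derivative of $e$.* On $\Gamma_h$ we have $\partial_{\nu_h}e=-h^{-2}\partial_{\nu_h}\bar\varphi$. Extend $b$ to $\omega_j$ so that it is constant in the direction $\nu_j$. The divergence theorem in $\omega_j$ and the condition $\partial_\nu\bar\varphi=0$ on $\Gamma$ give

$$
\int_{\Gamma_h}\xi b\,\partial_{\nu_h}e=h^{-2}\sum_j\int_{\omega_j}\big[\nabla\bar\varphi\cdot\nabla(\xi b)+\xi b\,\Delta\bar\varphi\big].
$$

The integrand equals $q_jb'+o(1)$ uniformly, and $\sum_j|\omega_j|\le Ch^2$. Since $b'$ has mean zero on each side,

$$
\int_{\Gamma_h}\xi b\,\partial_{\nu_h}e=h^{-2}\sum_jq_j\int_0^{h_j}(\phi_j-\langle\phi_j\rangle)\,b'\,dt+o(1)=A_h^2+o(1). \tag{8.9}
$$

*Step 4. Proof of (8.4).* We have $|\chi|\le Ch$ and, by (8.8), $\|\Delta(\xi\chi)\|_{L^2(\Omega_h)}\le Ch^{1/2}$. Green's second formula for $e$ and $\xi\chi$ therefore gives

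$$
\int_{\Gamma_h}\xi b\,\partial_{\nu_h}e=\int_{\Gamma_h}\xi e\,\partial_{\nu_h}\chi+O(h^{1/2}).
$$

By (8.8) and (8.9), $A_h^2\le A_h\|\xi e\|_{L^2(\Gamma_h)}+o(1)$. This implies $\|\xi e\|_{L^2(\Gamma_h)}\ge A_h-o(1)$. With (8.6) and (8.7), we obtain (8.4) with the additional factor $\xi$ inside the norm.

We can choose $\xi$ so that $\|(1-\xi)\kappa\,\partial_\tau\bar u\|_{L^2(\Gamma)}$ is arbitrarily small. Since $\mathsf h\le h$, this proves (8.4), and hence the first inequality of (8.5).

*Step 5. The adjoint states.* Under the additional hypotheses, choose $\xi$ so that $\liminf A_h>0$. By (8.9) and Green's first formula,

$$
A_h^2+o(1)=\int_{\Omega_h}\big[\nabla e\cdot\nabla(\xi\chi)+\xi\chi\,\Delta e\big]\le Ch^{1/2}\|\nabla e\|_{L^2(\Omega_h)}+Ch.
$$

Thus $\|\bar\varphi-\bar\varphi_h\|_{H^1(\Omega_h)}\ge c_0h^{3/2}$, which is the case $s=1$. For $s<1$, interpolate $H^1$ between $H^s$ and $H^{3/2}$. For $s>1$, interpolate it between $H^{1/2}$ and $H^s$. In both cases the upper bounds (8.2) give the second inequality of (8.5). ∎

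The first example below shows that the hypotheses of (8.5) can be met and that (8.2) is also optimal for $s<1/2$. The second shows that $\eta_h$ cannot be omitted from (6.1).

*Example 8.3.* Let $\Omega$ be the unit disc and let $\Omega_h$ be regular inscribed polygons. Set

$$
\bar\varphi=2(1-|x|^2)^2+(3-|x|^2)x_1,\qquad\ell=\bar\varphi-\Delta\bar\varphi.
$$

Take $a(x,y)=y$, $L(x,y)=\ell(x)y$, $N=1$, and $\beta=-\alpha=3$. Since $\partial_\nu\bar\varphi=0$, the function $\bar\varphi$ is the adjoint state of every control. Therefore $\bar u=-2x_1$ and $J''(\bar u)v^2=\|v\|^2_{L^2(\Gamma)}$, so (8.5) applies.

Moreover $\Delta\bar\varphi=32|x|^2-16-8x_1\ge8$ on $\Gamma$. Testing the equation of $\bar\varphi_h$ with the constant $1$ gives

$$
\int_{\Omega_h}(\bar\varphi_h-\bar\varphi)=-\int_{\Omega_h}\Delta\bar\varphi=\int_{\Omega\setminus\Omega_h}\Delta\bar\varphi\ge c_0h^2.
$$

Hence the error of the adjoint state has exact order $h^2$ in $H^s(\Omega_h)$ for $0\le s\le1/2$.

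*Example 8.4.* Let $\Omega$ be the unit disc, let $h=1/n$, and take $k_h(x)=h^{3/2}\sin(n\vartheta)\,x$, where $\vartheta$ is the polar angle. Then

$$
\delta_h=h^{3/2},\qquad\theta_h\le Ch^{1/2},\qquad|\Gamma_h|-|\Gamma|\ge c_0h.
$$

Let $Y$ be the radial solution of $\Delta Y=Y$ in $\mathbb R^2$ with $\partial_\nu Y=1$ on $\Gamma$. Take $a(x,y)=y$, $L(x,y)=\frac12(y-Y(x))^2-y$, $N=1$, and no control constraints. Then $\bar u=1$, $\bar y=Y$, $\bar\varphi=-1$, and (3.3) holds.

Let $w$ and $w_h$ solve $-\Delta w+w=Y$ with zero Neumann data in $\Omega$ and $\Omega_h$, respectively. By symmetry $w$ equals a constant $w_0$ on $\Gamma$, and $w_0|\Gamma|=\int_\Omega Y^2>0$. Theorem 5.1 gives $\|w_h-w_0\|_{L^2(\Gamma_h)}\le C\delta_h$.

The function $p=\bar\varphi_h+1$ solves $-\Delta p+p=\bar y_h-Y$ with zero Neumann datum, and $p=1-\bar u_h$ on $\Gamma_h$. Testing the state equation with $p$ and with $w_h$, we find

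$$
\int_{\Gamma_h}\bar u_h(1-\bar u_h)=\int_{\Omega_h}(\bar y_h-Y)\bar y_h\ge\int_{\Omega_h}(\bar y_h-Y)Y=\int_{\Gamma_h}\bar u_hw_h-w_0|\Gamma|+O(\delta_h).
$$

Since $\bar u_h$ is bounded in $L^2(\Gamma_h)$, it follows that

$$
w_0(|\Gamma_h|-|\Gamma|)\le C\big(\|1-\bar u_h\|_{L^2(\Gamma_h)}+\delta_h\big).
$$

Together with Theorems 6.1 and 7.1, this shows that the error of the control has exact order $h$, although the boundaries are within distance $h^{3/2}$.
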